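# The cost of linearizing flat Wasserstein data: sharp bounds on references and components

Claude

*Autonomous unpublished manuscript*

**Abstract.** LOT Wassmap embeds probability measures whose squared Wasserstein distances agree, up to an error $\tau_1$, with those of points in $\mathbb R^d$. Its guarantee contains a second error $\tau_2$, caused in part by linearized optimal transport (LOT), which the original analysis controls through a compatibility assumption. We determine what flatness alone implies. For $d\ge2$ and $R$ optimally chosen references, the worst-case linearization error has order
$$\sqrt{\tau_1}+R^{-2/(d-1)}.$$
The lower bound is attained by smooth densities in the plane. We also show that the best $r$-dimensional linear family of deformations approximates such data with worst-case error of order $\sqrt{\tau_1}+r^{-2/(d-1)}$. Thus accuracy $\varepsilon$ on exactly Euclidean data costs on the order of $\varepsilon^{-(d-1)/2}$ references, or as many linear components. Upper and lower bounds match up to constants depending only on $d$.

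## 1. Introduction

When data points are probability measures $\mu_1,\dots,\mu_N$, one can find coordinates for them by applying multidimensional scaling (MDS) to their Wasserstein distances. This is the Wassmap algorithm [13], and it solves about $N^2/2$ transport problems. Cloninger, Hamm, Khurana and Moosmüller [8] reduce this number to $N$. Their LOT Wassmap algorithm computes the optimal maps from one reference measure to the data, as in [24], and returns a truncated singular value decomposition of the centered maps.

The guarantee in [8, Theorem 3.3] is proportional to $\tau_1+\tau_2$. Here $\tau_1$ measures how far the squared distances are from those of a configuration in $\mathbb R^d$, and $\tau_2$ is the error made in computing them. To bound $\tau_2$, the authors add the hypothesis that the data are almost compatible deformations of a template.

Linearization error is an effect of curvature, and the data are already assumed to be flat. One may therefore hope to drop the extra hypothesis by choosing the reference well, or by using a few references. One may also hope that $d$-dimensional data can be described by about $d$ linear deformation modes. We settle both questions:

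1. **References.** We find the smallest linearization error that $R$ references can guarantee on flat data.
2. **Components.** We find the smallest approximation error that $r$ linear components can guarantee on flat data.

### 1.1. Previous work

Several references were used for classification in [15]. Nguyen, Liao, Mamitsuka and Nakamura [20] study a linearized distance between graphs. They compare each pair at its best reference, as we do, and bound the error by a covering radius. For flat data, that argument gives $\sqrt{\tau_1}+R^{-1/d}$.

Stability estimates for transport maps [9, 18] bound the LOT distance by a power of the Wasserstein distance, but do not make the difference of the two small. Local linearization on regular submanifolds is studied in [14], and linear widths of one-dimensional transport maps in [11].

The obstructions to Hilbert embeddings in [4] cannot apply to data that are already Euclidean. Li and Anantharam [19] prove multiplicative lower bounds for a single joint coupling of many measures, with no flatness constraint. We are not aware of an earlier quantitative lower bound for either of our two questions.

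Our upper bounds combine two known ideas. One is the comparison inequality of Lang and Schroeder [16] and Sturm [23], which underlies Kirszbraun rigidity (see [17, §2]). The other is the covering of a convex body by Macbeath regions [1, 6]. Our lower bounds use a discrepancy inequality of the type proved by Alexander [3] and Ball [7]. They also use the approximation of flat tori by Wasserstein spaces, which appears in Zolotov [25].

### 1.2. Approximation guarantees with several references

**Theorem 1.1** (Informal version of Theorem 3.1). *For data that are $\tau_1$-close to a bounded subset of $\mathbb R^d$, the best choice of $R$ references has worst-case linearization error $\tau_2\asymp\sqrt{\tau_1}+R^{-2/(d-1)}$.*

This has three consequences.

- With one reference, $\tau_2$ can be of constant order although $\tau_1=0$. The bounds on $\tau_2$ in [8] therefore need a hypothesis beyond flatness, however the reference is chosen.
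- A number of references independent of $N$ and of the ambient dimension can replace that hypothesis. No such number improves the term $\sqrt{\tau_1}$.
- When $\tau_1=0$, the distances to $d+1$ suitable landmarks determine all distances exactly [10]. LOT, which also supplies a transport plan for each pair, may need on the order of $\varepsilon^{-(d-1)/2}$ references to reach accuracy $\varepsilon$.

### 1.3. The number of linear components

**Theorem 1.2** (Informal version of Theorem 3.3). *The same class of data can be approximated by an $r$-dimensional affine family of deformations of a template with error $O(\sqrt{\tau_1}+r^{-2/(d-1)})$, and this order is optimal.*

In our exactly flat examples, the matrix factored by Wassmap has rank at most $d$. The matrix factored by LOT Wassmap has $N-1$ singular values of size at least $cN^{-2/(d-1)}$. This holds for every reference, every sample size and every Sinkhorn parameter.

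### 1.4. Organization of the paper

Section 2 fixes notation, and Section 3 states the algorithm and the main theorems. Section 4 proves the upper bounds. Section 5 gives tools for building measures with exactly prescribed distances, and Sections 6 and 7 use them to prove the lower bounds. Auxiliary proofs are in Appendices A and B.

## 2. Notation and Background

| Notation | Meaning |
|---|---|
| $N$, $n$, $d$ | Number of measures, ambient dimension, intrinsic dimension |
| $R$, $r$ | Number of references, number of linear components |
| $\Delta_{ij}$ | $\lVert y_i-y_j\rVert^2$ |
| $\Gamma_{ij}$ | $W_2(\mu_i,\mu_j)^2$ |
| $\Lambda_{ij}$ | Smallest squared LOT distance over the references |
| $\mathcal E(R)$ | $\sqrt{\tau_1}+R^{-2/(d-1)}$ |

Throughout, $d\ge2$ and $0\le\tau_1\le1$. The positive constants $c,C$ depend only on $d$ and may change between occurrences.

### 2.1. Flat data and multidimensional scaling

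**Definition 2.1.** Measures $\mu_1,\dots,\mu_N\in W_2(\mathbb R^n)$ are *$(d,\tau_1)$-flat* if there are points $y_1,\dots,y_N$ in the closed unit ball $\mathbb B\subset\mathbb R^d$ with $|\Gamma_{ij}-\Delta_{ij}|\le\tau_1$ for all $i,j$.

This is the distance condition of [8, Theorem 3.3], with the scale normalized. Let $Y$ have columns $y_i$, and let $J=I-\frac1N\mathbf 1\mathbf 1^\top$. Given a symmetric matrix $\Lambda$, MDS returns $Z\in\mathbb R^{d\times N}$ such that $Z^\top Z$ is a best positive semidefinite approximation of $-\frac12J\Lambda J$ of rank at most $d$.

**Theorem 2.2** ([8, Corollary 3.2], following [5]). *Let $Y$ be centered and of rank $d$. If $\max_{ij}|\Lambda_{ij}-\Delta_{ij}|\le\tau$ and $\|Y^\dagger\|^2N\tau\le\frac12$, then*
$$\min_{Q\in\mathcal O(d)}\|Z-QY\|_{\mathrm F}\le(1+\sqrt2)\|Y^\dagger\|N\tau .$$

### 2.2. Linearized optimal transport

A *coupling* of the data is a family of random vectors $X_i\sim\mu_i$ on one probability space. A *linearization at $\sigma$* is a coupling together with a vector $X_0\sim\sigma$ such that each pair $(X_0,X_i)$ is optimal. Linearizations exist by the gluing lemma. Having fixed one, we write
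$$W^{\mathrm{LOT}}_{2,\sigma}(\mu_i,\mu_j)=\|X_i-X_j\|_{L^2}\ge W_2(\mu_i,\mu_j).$$
If $\sigma$ is absolutely continuous, then $X_i=T_\sigma^{\mu_i}(X_0)$ and this is the usual LOT distance. For other $\sigma$, our results hold for every choice of linearization.

For references $\sigma_1,\dots,\sigma_R$, set
$$\Lambda_{ij}=\min_{1\le\rho\le R}W^{\mathrm{LOT}}_{2,\sigma_\rho}(\mu_i,\mu_j)^2,\qquad \tau_2=\max_{ij}(\Lambda_{ij}-\Gamma_{ij}).$$
Every reference overestimates, so the minimum is at least as accurate as any other rule that selects or averages these estimates. Our $\tau_2$ is the population linearization error. It excludes sampling and regularization errors.

### 2.3. Linear deformation models

In the generative model of [8], the data are pushforwards of a template by maps from a class $\mathcal H$. Define
$$w_r=\inf\Big(\frac1N\sum_{i=1}^NW_2\big(\mu_i,(h_i)_\sharp\mu\big)^2\Big)^{1/2}.$$
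The infimum runs over templates $\mu\in W_2(\mathbb R^n)$, affine subspaces $\mathcal H\subset L^2(\mu;\mathbb R^n)$ of dimension at most $r$, and $h_i\in\mathcal H$. In particular, $w_r$ bounds from below the root mean square residual of rank-$r$ principal component analysis of the transport maps, at any reference.

### 2.4. Other notation

A *smooth density* is a $C^\infty$, compactly supported probability density. In each dimension we fix a smooth radial function $\phi$ with $\phi(0)=1$, with $\phi(x)=0$ for $\|x\|\ge1$, and with nonnegative Fourier transform. A normalized self-convolution of a radial bump has these properties.

## 3. Reference selection algorithm and Main Theorems

### 3.1. The selection algorithm

Let $K=\operatorname{conv}\{y_1,\dots,y_N\}$ and $0<\varepsilon\le1$. We say that an index $o$ *serves* an index $i$ if
$$\operatorname{dist}(2y_o-y_i,K)\le\varepsilon .$$
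That is, the reflection of $y_i$ through $y_o$ almost stays in the convex hull. The two points need not be close, and every index serves itself.

> **Algorithm 1** (Reference selection).
>
> **Input:** points $y_i$ as in Definition 2.1, and an accuracy $\varepsilon$.
>
> 1. Start with $O=\emptyset$.
> 2. While some index is served by no member of $O$, add one such index to $O$.
>
> **Return:** the references $\{\mu_o:o\in O\}$.

### 3.2. Main Theorems

**Theorem 3.1** (References). *Let $R\ge1$.*

*(a) Every $(d,\tau_1)$-flat data set contains a set of at most $R$ measures which, used as references, give $\tau_2\le C\mathcal E(R)$.*

*(b) There is a $(d,\tau_1)$-flat family of $N\le CR$ smooth densities on $\mathbb R^2$ such that every choice of $R$ references in $W_2(\mathbb R^2)$ gives*
$$\tau_2\ge\frac1{N^2}\sum_{i,j}(\Lambda_{ij}-\Gamma_{ij})\ge c\,\mathcal E(R).$$
*The same bound holds if the $R$ linearizations are replaced by arbitrary couplings.*

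The ambient dimension in (b) is the smallest possible, since LOT with an absolutely continuous reference is exact on the line.

**Corollary 3.2** (Embedding error). *Let $Z$ be the MDS output for $\Lambda$, and put $\operatorname{err}=N^{-1/2}\min_Q\|Z-QY\|_{\mathrm F}$.*

*(a) Suppose that $Y$ is centered and of rank $d$, that $\|Y^\dagger\|\le\kappa/\sqrt N$, and that $\mathcal E(R)\le c\kappa^{-2}$. Then every reference set containing the one from Theorem 3.1(a) gives $\operatorname{err}\le C\kappa\,\mathcal E(R)$.*

*(b) Let $\tau_1\le c$. The data in Theorem 3.1(b) can be chosen with $\kappa\le C$ and split into two halves so that the following holds. Every set of $R$ references that includes a Wasserstein barycenter of each half gives $\operatorname{err}\ge c\,\mathcal E(R)$.*

Part (a) is immediate from Theorems 2.2 and 3.1(a). Part (b) is proved in Section 6.

**Theorem 3.3** (Components). *Let $r\ge1$.*

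*(a) Every $(d,\tau_1)$-flat data set has $w_r\le C\mathcal E(r)$.*

*(b) There is a $(d,\tau_1)$-flat family of $N=2r+2$ smooth densities on $\mathbb R^{2^d+N}$ with $w_r\ge c\,\mathcal E(r)$. For these data, the centered transport matrix $T$ of [8, Algorithm 2] has $N-1$ singular values at least $c\,\mathcal E(r)$. This holds for every reference cloud, all sample clouds in the supports of the data, and all transport plans.*

**Remark 3.4** (Scope). Our examples have disconnected supports, which may be large compared with the pairwise distances. We do not claim these lower bounds for densities bounded below on a common convex domain. The ambient dimension in Theorem 3.3(b) grows with $r$. Corollary 3.2(b), unlike the two theorems, restricts the reference set.

**Remark 3.5** (Compatibility). When $\sigma=\mu$, every Brenier map satisfies [8, Definition 2.1] as written. The isometry in [8, Lemma A.3] also uses optimality of the maps $g_2\circ g_1^{-1}$. Our examples for Theorem 3.1(b) fail that stronger form of compatibility.

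## 4. Upper bounds for flat data

**Lemma 4.1.** *Algorithm 1 returns at most $C\varepsilon^{-(d-1)/2}$ references.*

This is a form of the packing bound for Macbeath regions [1, 6]. Appendix A gives a short proof.

Fix a linearization at a data measure $\mu_o$, so that $X_0=X_o$ almost surely. Put
$$v_j=X_j-X_o,\qquad u_j=y_j-y_o,\qquad E_{jk}=\|v_j-v_k\|^2-\Gamma_{jk}\ge0,$$
where norms and inner products of the $v_j$ are taken in $L^2$. Since $\|v_j\|^2=\Gamma_{oj}\le5$, polarization gives
$$\langle v_j,v_k\rangle\le\langle u_j,u_k\rangle+\tfrac32\tau_1-\tfrac12E_{jk}.\tag{4.1}$$
Summing against nonnegative weights $a_ja_k$ yields the comparison inequality
$$\Big\|\sum_ja_jv_j\Big\|\le\Big\|\sum_ja_ju_j\Big\|+\sqrt{\tfrac32\tau_1}\,\sum_ja_j\qquad(a_j\ge0).\tag{4.2}$$

Suppose that $o$ serves $i$. Then some convex combination $\bar u_i$ of the $u_k$ satisfies $\|u_i+\bar u_i\|\le\varepsilon$. Let $\bar v_i$ be the same combination of the $v_k$. By (4.2),
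$$\|v_i+\bar v_i\|\le\varepsilon+\sqrt{6\tau_1}.\tag{4.3}$$

*Proof of Theorem 3.1(a).* Let $o$ serve $i$, and let $j$ be arbitrary. By (4.3), (4.1) and $\|u_j\|\le2$,
$$-\sqrt5\,(\varepsilon+\sqrt{6\tau_1})\le\langle v_i+\bar v_i,v_j\rangle\le2\varepsilon+3\tau_1-\tfrac12E_{ij}.$$
Hence $E_{ij}\le C(\varepsilon+\sqrt{\tau_1})$. Every index is served, so Algorithm 1 gives $\tau_2\le C(\varepsilon+\sqrt{\tau_1})$. For $R\ge C$, Lemma 4.1 allows $\varepsilon=(C/R)^{2/(d-1)}$. For smaller $R$, any one data measure gives $\tau_2\le20$. ∎

*Proof of Theorem 3.3(a).* Fix $o\in O$. Among the vectors $u_i$ with $i$ served by $o$, choose a basis $u_{i_1},\dots,u_{i_q}$ of their span with maximal volume. By Cramer's rule, each such $u_i$ equals $\sum_lc_lu_{i_l}$ with $|c_l|\le1$. Consider
$$v'=v_i+\sum_{c_l<0}|c_l|v_{i_l}+\sum_{c_l>0}c_l\bar v_{i_l}.$$
This is a nonnegative combination of the $v_k$, of total weight at most $d+1$. The same combination of the $u_k$ equals $\sum_{c_l>0}c_l(u_{i_l}+\bar u_{i_l})$, which has norm at most $d\varepsilon$. By (4.2) and (4.3),
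$$\Big\|v_i-\sum_lc_lv_{i_l}\Big\|=\Big\|v'-\sum_{c_l>0}c_l(v_{i_l}+\bar v_{i_l})\Big\|\le C(\varepsilon+\sqrt{\tau_1}).$$
So $X_i$ is within this distance of $\operatorname{span}\{X_o,X_{i_1},\dots,X_{i_q}\}$.

Take any atomless template $\mu$, and realize each of the $|O|$ linearizations as maps on $(\mathbb R^n,\mu)$. The sum of the corresponding spans has dimension at most $(d+1)|O|\le C\varepsilon^{-(d-1)/2}$. Now choose $\varepsilon$ as before. For bounded $r$, use $w_r\le\sqrt5$. ∎

## 5. Measures with prescribed distances

Fix $N$, and identify a graph $G$ on $\{1,\dots,N\}$ with its edge set. The *profile* of a data set is the function
$$F(G)=\min_{\text{couplings}}\ \sum_{ij\in G}\mathbb E\|X_i-X_j\|^2 .$$
Its *pair values* are $F(ij)=W_2(\mu_i,\mu_j)^2$. Its *defect*
$$\operatorname{def}_F(G)=F(G)-\sum_{ij\in G}F(ij)\ge0$$
is the least total error that one coupling can make on the pairs in $G$. The defect is linear in $F$.

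Let $\mathcal C_n$ be the set of profiles of smooth densities on $\mathbb R^n$. It is a subset of a finite-dimensional vector space. Taking products with a common bump shows that $\mathcal C_n\subset\mathcal C_{n+1}$. By the gluing lemma, profiles depend continuously on the data in $W_2$. Hence $\overline{\mathcal C_n}$ contains the profile of every data set in $W_2(\mathbb R^n)$.

**Lemma 5.1.** *Let $n\ge2$.*

*(i) $\mathcal C_n$ is a convex cone.*

*(ii) For points $x_i$ in any Euclidean space, $\mathcal C_n$ contains the Euclidean profile $G\mapsto\sum_{ij\in G}\|x_i-x_j\|^2$.*

*(iii) For $f\in\mathbb R^N$ and $u>0$, the closure $\overline{\mathcal C_n}$ contains the circle profile*
$$G\mapsto\min_{m\in\mathbb Z^N}\sum_{ij\in G}(f_i+um_i-f_j-um_j)^2,$$
*whose pair values are $\operatorname{dist}(f_i-f_j,u\mathbb Z)^2$.*

As a closed convex cone, $\overline{\mathcal C_n}$ also contains integrals of its elements. To return from the closure to actual densities without changing any distance, we use the following flexibility of points on a sphere.

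**Lemma 5.2.** *Let $y_1,\dots,y_N$ be distinct unit vectors with Euclidean profile $F_Y$. Let $n\ge2$ and $F\in\overline{\mathcal C_n}$. Then $\mathcal C_n$ contains profiles that are arbitrarily close to $F+F_Y$ and have exactly the same pair values as $F+F_Y$.*

Both lemmas are proved in Appendix B.

## 6. Lower bounds for the number of references

We split the indices into two sets $A$ and $B$ of size $M=N/2$ and place them near opposite points of a circle. Each pair in $A\times B$ prefers one direction around the circle. We show that a coupling can follow these preferences accurately on only $O(N)$ pairs.

### 6.1. The defect of a circle profile

Let $s\in\mathbb R^N$ satisfy $|s_i-s_j|\le1$ for all $i,j$. Let $F^s$ be the circle profile with $u=2$, with $f_a=s_a$ for $a\in A$, and with $f_b=s_b+1$ for $b\in B$. Its pair values are
$$F^s(ij)=(s_i-s_j)^2\ \text{ within a half},\qquad F^s(ab)=(1-|s_a-s_b|)^2 .$$
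Taking $m=0$ shows that its defect vanishes on graphs contained in one half.

**Lemma 6.1.** *Let $s$ be random, let $G\subset A\times B$, and define $\chi\in\{\pm1\}^G$ by $\chi_{ab}=\operatorname{sgn}(s_a-s_b)$, with $\operatorname{sgn}0=1$. Suppose that $0<\alpha\le1\le\beta$ satisfy:*

*(i) $\mathbb E\langle\zeta,\chi\rangle^2\ge\alpha\|\zeta\|^2$ for every $\zeta\in\mathbb R^G$ whose entries sum to zero at each vertex;*

*(ii) $\mathbb P(|s_a-s_b|<\delta)\le\beta\delta$ for all $ab\in G$ and $\delta>0$.*

*Then*
$$\operatorname{def}_{\mathbb EF^s}(G)\ge\frac{\alpha^2}{16\beta}\,(|G|-2N).$$

*Proof.* Let $V=\{(x_b-x_a)_{ab\in G}:x\in\mathbb R^N\}$. Then $\dim V\le N$, and the vectors in (i) form $V^\perp$. Summing (i) over an orthonormal basis of $V^\perp$ gives
$$\mathbb E\operatorname{dist}(\chi,V)^2\ge\alpha(|G|-N).$$

For $m\in\mathbb Z^N$, the edge $ab$ costs $(t-j)^2$, where $t=s_a-s_b$ and $j=j_{ab}=2m_b+1-2m_a$. The vector $(j_{ab})$ lies in $V$ and has odd entries. The excess over the pair value is
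$$(t-j)^2-(1-|t|)^2=|t|\,(j-\operatorname{sgn}t)^2+(1-|t|)(j^2-1),$$
and both terms are nonnegative.

Put $\delta=\alpha/(8\beta)\le\frac18$. If $|t|\ge\delta$, the excess is at least $\delta(j-\operatorname{sgn}t)^2$. If $|t|<\delta$, it is at least $2\delta(j^2-1)\ge\delta\big((j-\operatorname{sgn}t)^2-4\big)$. Summing over edges and minimizing over $m$,
$$\operatorname{def}_{F^s}(G)\ge\delta\Big(\operatorname{dist}(\chi,V)^2-4\,\#\{ab\in G:|s_a-s_b|<\delta\}\Big).$$
The expectation of the right side is at least $\delta\big(\alpha(|G|-N)-4\beta\delta|G|\big)$, which is the stated bound. ∎

### 6.2. The flat data set

Let $\ell\ge2$ be the least integer with $M=\ell^{d-1}\ge8R$, so that $M\le CR$. Take a centered cubic grid of $\ell^{d-1}$ points in $\mathbb R^{d-1}$ with spacing $\theta=c_0/\ell$, and lift it vertically to the upper unit hemisphere. Choose $c_0=c_0(d)$ so small that all lifted points lie within $1/(8\sqrt{3d})$ of the pole $e=e_d$.

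These points are the $y_a$, $a\in A$, and their negatives are the $y_b$, $b\in B$. Note that $\theta^2\ge cR^{-2/(d-1)}$. Put $\xi_a=y_a-e$ and $\xi_b=-y_b-e$. We add three profiles.

**The first profile** produces the term $R^{-2/(d-1)}$. Define vectors in $\mathbb R^{3d}$ by
$$p_a=\tfrac1{\sqrt3}(\xi_a,\sqrt2\,\xi_a,0),\qquad p_b=\tfrac1{\sqrt3}(\xi_b,0,\sqrt2\,\xi_b).$$
Let $\omega$ be uniform on the sphere of radius $\sqrt{3d}$ in $\mathbb R^{3d}$, so that its covariance is the identity. Let $t$ be independent and uniform on $[-\frac14,\frac14]$. Set
$$s_a=\langle\omega,p_a\rangle+t,\qquad s_b=\langle\omega,p_b\rangle,\qquad F_1=\mathbb EF^s .$$
We have $|\langle\omega,p_i\rangle|\le\frac18$, so $|s_i-s_j|\le\frac12$. Within a half, $F_1(ij)=\|p_i-p_j\|^2=\Delta_{ij}$.

For $|x|\le\frac14$ we have $\mathbb E|x+t|=\frac18+2x^2$, and therefore $\mathbb E(1-|x+t|)^2=\frac{37}{48}-3x^2$. Because the $y_i$ are unit vectors,
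$$3\|p_a-p_b\|^2=\|\xi_a-\xi_b\|^2+2\|\xi_a\|^2+2\|\xi_b\|^2=12-\Delta_{ab}-4\langle e,y_a-y_b\rangle .$$
Hence
$$F_1(ab)=\Delta_{ab}+4\langle e,y_a-y_b\rangle+\tfrac{37}{48}-12.\tag{6.1}$$

Condition (ii) of Lemma 6.1 holds with $\beta=4$. To check (i), put $q_{ab}=p_a-p_b$. The last two blocks of coordinates show that these $M^2$ points are $\sqrt{2/3}\,\theta$-separated. Given $\omega$, the signs $\chi_{ab}$ and $\chi_{a'b'}$ differ with probability $2|\langle\omega,q_{ab}-q_{a'b'}\rangle|$. Thus
$$\mathbb E\chi_{ab}\chi_{a'b'}=1-4\,\mathbb E|\omega_1|\,\|q_{ab}-q_{a'b'}\| .$$
The vectors $\zeta$ in (i) have total sum zero, so Lemma A.1 gives (i) with $\alpha=c\theta$.

**The second profile** produces the term $\sqrt{\tau_1}$. Let $F_2=\mathbb EF^s$, where the $s_i$ are independent and uniform on $[0,\sqrt{\tau_1}]$. Its pair values are $\tau_1/6$ within a half and a constant $\gamma\in[0,1]$ across the halves. If $\tau_1=0$, take $F_2=0$ and $\gamma=0$ instead.

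For $\tau_1>0$, condition (ii) holds with $\beta=2/\sqrt{\tau_1}$. The signs of two distinct edges have correlation $\frac13$ if the edges share a vertex, and correlation $0$ otherwise. Therefore
$$\mathbb E\langle\zeta,\chi\rangle^2=\tfrac13\|\zeta\|^2+\tfrac13\sum_{i=1}^N\Big(\sum_{ab\in G:\ i\in\{a,b\}}\zeta_{ab}\Big)^2,$$
and (i) holds with $\alpha=\frac13$.

**The third profile** restores flatness. Let $F_3$ be the Euclidean profile of the points $(y_a-e,0)$ and $(y_b+e,h)$ in $\mathbb R^{d+1}$, where $h^2=8-\frac{37}{48}-\gamma>0$. Its pair values are $\Delta_{ij}$ within a half, and
$$F_3(ab)=\Delta_{ab}-4\langle e,y_a-y_b\rangle+4+h^2 .$$

By (6.1), the sum $F_1+F_2+F_3\in\overline{\mathcal C_2}$ has pair values $2\Delta_{ab}$ across the halves and $2\Delta_{ij}+\tau_1/6$ within them. Apply Lemma 5.2 and divide by $3$. We obtain smooth planar densities with
$$\Gamma_{ab}=\Delta_{ab},\qquad\Gamma_{ij}=\Delta_{ij}+\tau_1/18\quad\text{for $i\ne j$ in the same half}.\tag{6.2}$$
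These data are $(d,\tau_1)$-flat. Take the approximation in Lemma 5.2 close enough. Lemma 6.1 then shows that their profile $F$ satisfies
$$\operatorname{def}_F(G)\ge c\,\mathcal E(R)\,(|G|-2N)\qquad\text{for all }G\subset A\times B.\tag{6.3}$$
We can also make the defects of the complete graphs on $A$ and on $B$ as small as we wish, since they vanish for $F_1+F_2+F_3+F_Y$.

### 6.3. Proofs of the lower bounds

*Proof of Theorem 3.1(b).* Given $R$ couplings, assign each pair in $A\times B$ to one that attains $\Lambda_{ab}$. This partitions $A\times B$ into graphs $G_1,\dots,G_R$. By (6.3) and $M\ge8R$,
$$\sum_{ab\in A\times B}(\Lambda_{ab}-\Gamma_{ab})\ge\sum_{\rho=1}^R\operatorname{def}_F(G_\rho)\ge c\,\mathcal E(R)(M^2-4MR)\ge c\,\mathcal E(R)N^2.\tag{6.4}$$
All remaining entries of $\Lambda-\Gamma$ are nonnegative. ∎

*Proof of Corollary 3.2(b).* By the symmetry of the grid, $Y$ is centered and $YY^\top$ is diagonal. The diagonal entries are at least $cN$, so $\kappa\le C$, and the last entry is the largest. Put $g=Y^\top e$. Then $g\perp\mathbf 1$ and $\|Y\|^2=\|g\|^2\le N$. Moreover $g_a\in[\frac12,1]$ and $g_b\in[-1,-\frac12]$.

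Consider a linearization at a barycenter of $\{\mu_a\}_{a\in A}$, that is, at a minimizer of $\sum_aW_2(\cdot,\mu_a)^2$ [2]. Let $(X_a')$ be any other coupling, with average $\bar X'$. In $L^2$ norms,
$$\sum_{a<a'}\|X_a-X_{a'}\|^2\le M\sum_a\|X_a-X_0\|^2\le M\sum_a\|X'_a-\bar X'\|^2=\sum_{a<a'}\|X'_a-X'_{a'}\|^2 .$$
So the total error within $A$ is at most the defect of the complete graph on $A$, which we made negligible. The same holds for $B$. By (6.2) and (6.4),
$$g^\top\big(-\tfrac12J\Lambda J\big)g=\|g\|^4-\tfrac12\sum_{i,j}g_ig_j(\Lambda_{ij}-\Delta_{ij})\ge\|g\|^4+\big(c\,\mathcal E(R)-\tau_1\big)N^2 .$$
For small $\tau_1$, the term $\tau_1\le\sqrt{\tau_1}\,\mathcal E(R)$ can be absorbed. This gives $\|Z\|^2\ge\|Y\|^2+c\,\mathcal E(R)N$ in spectral norm. Hence $\|Z-QY\|_{\mathrm F}\ge\|Z\|-\|Y\|\ge c\,\mathcal E(R)\sqrt N$ for every $Q$. ∎

## 7. Lower bounds for the number of components

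We show that a constant can be subtracted from all squared distances of a spherical configuration without leaving the class of Wasserstein metrics. A regular simplex can then be hidden inside exactly $d$-dimensional data.

**Theorem 7.1.** *There is $\varrho=\varrho(d)\in(0,1]$ with the following property. Let $y_1,\dots,y_N\in\mathbb R^d$, $N\ge2$, be unit vectors with $0<\theta\le\|y_i-y_j\|\le\varrho$ for $i\ne j$. Then there are $\eta\ge c\theta^2$ and smooth densities $\nu_i$ on $\mathbb R^{2^d}$ such that*
$$W_2(\nu_i,\nu_j)^2=\|y_i-y_j\|^2-2\eta^2\qquad(i\ne j).$$

We start from Gaussians whose squared distances exceed the squared chords by a quartic term. Circles of different lengths then remove that term scale by scale, which leaves room to remove a little more at scale $\theta$.

**Lemma 7.2.** *Let $h\in C^2[-\varrho,\varrho]$ be even, with $h(0)=0$ and $as^2\le h''(s)\le3as^2$ for some $a>0$. Then there is a nonnegative measure $m$ on $(0,\varrho]$, of total mass $|m|\le a\varrho^2$, such that*
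$$\int\operatorname{dist}(s,2v\mathbb Z)^2\,dm(v)=|m|\,s^2-h(s)\qquad(|s|\le\varrho).$$

*Proof.* By symmetry take $s\ge0$. Then
$$\operatorname{dist}(s,2v\mathbb Z)^2=s^2-4v\sum_{j\ge1\text{ odd}}(s-jv)_+ .$$
Let $dm=\frac14v\,b(v)\,dv$ with $b$ bounded. After the substitution $x=jv$, the integral in the lemma becomes
$$|m|\,s^2-\int_0^s(s-x)\,x^2\sum_{j\ge1\text{ odd}}j^{-3}b(x/j)\,dx .$$
Since $h(s)=\int_0^s(s-x)h''(x)\,dx$, it suffices to solve
$$b+\mathcal Kb=h''(x)/x^2,\qquad\text{where }\ \mathcal Kb(x)=\sum_{j\ge3\text{ odd}}j^{-3}b(x/j).$$
On bounded measurable functions on $(0,\varrho]$, the operator $\mathcal K$ has norm less than $\frac1{10}$. The Neumann series gives a solution with $\|b\|_\infty\le10a/3$. It satisfies $b\ge a-a/3>0$, and $|m|\le\varrho^2\|b\|_\infty/8\le a\varrho^2$. ∎

*Proof of Theorem 7.1.* Put $n_0=2^d$, and write $t=\|y_i-y_j\|$ for a pair $i\ne j$.

*Step 1: Gaussians.* Choose real symmetric traceless $n_0\times n_0$ matrices with $\gamma_k\gamma_l+\gamma_l\gamma_k=2\delta_{kl}I$ for $k,l\le d$. For example, take
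$$\gamma_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-k)} .$$
Then $P_i=\frac12\big(I+\sum_k(y_i)_k\gamma_k\big)$ is an orthogonal projection of rank $n_0/2$. The anticommutation relations give
$$P_iP_jP_i=\tfrac12(1+\langle y_i,y_j\rangle)P_i=(1-t^2/4)P_i .$$
For positive semidefinite covariances $\Sigma,\Sigma'$, the squared Wasserstein distance between the centered Gaussians is $\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'-2\operatorname{tr}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}$ [12]. After a dilation, the measures $\mathcal N(0,P_i)$ therefore have a profile in $\overline{\mathcal C_{n_0}}$ with pair values
$$8\big(1-\sqrt{1-t^2/4}\big)=t^2+\sum_{k\ge2}a_kt^{2k},\qquad0<a_k\le1.\tag{7.1}$$

*Step 2: circles.* Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, and put $m_k=\mathbb E\omega_1^{2k}\ge d^{-k}$. The series $h_0(s)=\sum_{k\ge2}a_ks^{2k}/m_k$ converges near $0$. With $a=6a_2/m_2$, it satisfies
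$$\mathbb Eh_0(\langle\omega,x\rangle)=\sum_{k\ge2}a_k\|x\|^{2k},\qquad h_0''(s)=\big(2a+O(s^2)\big)s^2 .$$

By Fourier inversion, $\phi(x)=\mathbb E\cos(\lambda\langle\omega,x\rangle)$ for a random variable $\lambda\ge0$ that is independent of $\omega$ and has finite moments. Put $h_1(s)=\mathbb E[\cos\lambda s-1+\lambda^2s^2/2]$ and $C_1=\mathbb E\lambda^2/(2d)$. Then
$$0\le h_1''(s)\le Cs^2,\qquad\mathbb Eh_1(\langle\omega,x\rangle)=\phi(x)-1+C_1\|x\|^2 .$$

Define $h(s)=h_0(s)-c_1\theta^4h_1(s/\theta)$. The second derivative of $\theta^4h_1(s/\theta)$ lies between $0$ and $Cs^2$, uniformly in $\theta$. So we can choose $c_1$ and $\varrho$, depending only on $d$, such that $h$ satisfies the hypotheses of Lemma 7.2.

Take the circle profile with $f_i=\langle\omega,y_i\rangle$ and $u=2v$. Integrate it against $dm(v)$ and average over $\omega$. Since $\phi((y_i-y_j)/\theta)=0$, the resulting profile has pair values
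$$\frac{|m|}d\,t^2-\sum_{k\ge2}a_kt^{2k}-c_1\theta^4+c_1C_1\theta^2t^2.\tag{7.2}$$

*Step 3: exact distances.* The sum of (7.1) and (7.2) is $Lt^2-c_1\theta^4$, where $L\in[1,C]$ does not depend on the pair. By Lemma 5.2, smooth densities realize the pair values $(L+1)t^2-c_1\theta^4$ exactly. Dividing the profile by $L+1$ finishes the proof. ∎

*Proof of Theorem 3.3(b).* Choose $N=2r+2$ points in a spherical cap of diameter $\varrho$, with separation $\theta\ge cN^{-1/(d-1)}$. Take $\nu_i$ and $\eta$ from Theorem 7.1, and put
$$\eta_*=(\eta^2+\tau_1/2)^{1/2}\ge c\,\mathcal E(r).$$
Fix a centered smooth density on $\mathbb R^N$ supported in the ball of radius $\eta_*/(2\sqrt N)$. Let $\mu_i$ be the product of $\nu_i$ with the translate of this density by $\eta_*e_i$. Squared Wasserstein distances add over products, so
$$\Gamma_{ij}=\Delta_{ij}-2\eta^2+2\eta_*^2=\Delta_{ij}+\tau_1\qquad(i\ne j).$$
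Thus the data are $(d,\tau_1)$-flat.

Let $\mathcal H$ be an affine space of dimension at most $r$. For $h\in\mathcal H$, the last $N$ coordinates of the mean of $h_\sharp\mu$ lie in a fixed linear space $V$ of dimension at most $r+1$. The Wasserstein distance dominates the distance between means. Therefore
$$\frac1N\sum_iW_2\big(\mu_i,(h_i)_\sharp\mu\big)^2\ge\frac1N\sum_i\operatorname{dist}(\eta_*e_i,V)^2\ge\eta_*^2\,\frac{N-r-1}N=\frac{\eta_*^2}2 .$$

Finally, consider [8, Algorithm 2]. Each barycentric projection $\widetilde T_i(w)$ is a convex combination of points in the support of $\mu_i$. Its last $N$ coordinates are thus within $\eta_*/(2\sqrt N)$ of $\eta_*e_i$. Hence, for every reference point $w$ and every $g\in\mathbb R^N$,
$$\Big\|\sum_ig_i\widetilde T_i(w)\Big\|\ge\eta_*\|g\|-\frac{\eta_*}{2\sqrt N}\|g\|_1\ge\frac{\eta_*}2\|g\| .$$
For $g\perp\mathbf 1$, the root mean square of the left side over the reference points equals $\|Tg\|$. So $T$ has $N-1$ singular values at least $\eta_*/2$. ∎

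## Appendix A. Helper Lemmas

We use two classical facts about convex bodies in $\mathbb R^d$ [21, 22]. First, $\operatorname{vol}(P-P)\le4^d\operatorname{vol}P$. Second, if $D=-D$, then John's theorem gives $\operatorname{vol}D\cdot\operatorname{vol}D^\circ\ge c$, where $D^\circ$ is the polar body.

*Proof of Lemma 4.1.* Put $L=K+\varepsilon\mathbb B$. For $x\in K$, let $D_x=(L-x)\cap(x-L)$.

*Disjointness.* Suppose that $x+\frac13s=x'+\frac13s'$ with $s\in D_x$ and $s'\in D_{x'}$. Then $2x-x'$ is the midpoint of $x-s$ and $x'+s'$, so it lies in $L$. No selected index is served by an earlier one. Hence the sets $M_o=y_o+\frac13D_{y_o}\subset L$, $o\in O$, are disjoint.

*A lower bound for each region.* For $x\in L$ and a unit vector $\omega$, let $g(x,\omega)=\max_{z\in L}\langle z-x,\omega\rangle$. Define
$$I=\int_L\int_{S^{d-1}}\big(\varepsilon+g(x,\omega)\big)^{-d}\,d\omega\,dx .$$
We have $g(y_o,\omega)\ge\varepsilon$, and $g(x,\omega)\le\frac43g(y_o,\omega)$ for $x\in M_o$. With $P=(L-y_o)^\circ$, polar coordinates give $\int g(y_o,\omega)^{-d}d\omega=d\operatorname{vol}P$. So $M_o$ contributes at least $c\operatorname{vol}(D_{y_o})\operatorname{vol}P$ to $I$. Since $D_{y_o}^\circ=\operatorname{conv}(P\cup-P)\subset P-P$, the two classical facts show that this contribution is at least $c$. Thus $|O|\le CI$.

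*An upper bound for $I$.* We claim that $\{(x,\omega):g(x,\omega)\le t\}$ has measure at most $Ct^{(d+1)/2}$. Since $L\subset2\mathbb B$, we may assume $t\le\frac12$. For such a pair, let $z=x+\omega$, and let $p$ be the point of $L$ nearest to $z$. From $\langle z-p,x-p\rangle\le0$ we get
$$\|x-p\|^2\le\langle\omega,p-x\rangle\le t .$$
Also $1-t\le\operatorname{dist}(z,L)\le1$, so by Steiner's formula $z$ lies in a set of volume at most $Ct$. Given $z$, the vector $\omega$ lies within $\sqrt t$ of $z-p$, hence in a set of spherical measure at most $Ct^{(d-1)/2}$. The change of variables $(x,\omega)\mapsto(z,\omega)$ preserves measure, which proves the claim.

Summing over dyadic values of $\varepsilon+g$ and using $d\ge2$,
$$I\le C\sum_{j\ge0}(2^j\varepsilon)^{-d+(d+1)/2}\le C\varepsilon^{-(d-1)/2}.\qquad∎$$

The next inequality is known in various forms [3, 7].

**Lemma A.1.** *If the points $q_k\in\mathbb R^{3d}$ are $\theta$-separated and $\sum_k\zeta_k=0$, then*
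$$-\sum_{k,l}\zeta_k\zeta_l\|q_k-q_l\|\ge c\,\theta\sum_k\zeta_k^2 .$$

*Proof.* By scaling, $\int_0^\infty(1-\phi(x/t))\,dt=C\|x\|$. The integral converges because $1-\phi(x)=O(\|x\|^2)$. Hence the left side of the inequality equals
$$C^{-1}\int_0^\infty\sum_{k,l}\zeta_k\zeta_l\,\phi\big((q_k-q_l)/t\big)\,dt .$$
The integrand is nonnegative since $\phi$ is positive definite, and it equals $\sum_k\zeta_k^2$ for $t\le\theta$. ∎

## Appendix B. Proofs for measures with prescribed distances

Profiles add over the connected components of a graph. In the next proof we therefore take $G$ connected and ignore the vertices outside it.

*Proof of Lemma 5.1.* (i) Dilations multiply a profile by any positive constant, so it suffices to realize midpoints. Let $(\mu_i)$ and $(\nu_i)$ have profiles $F$ and $F'$, and let $D$ be the diameter of the union of all their supports. Translate all $\nu_i$ by one vector of large length $L$, and form the mixtures $\frac12\mu_i+\frac12\nu_i$. Their profile is at most $\frac12(F+F')$.

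Conversely, take any coupling of the mixtures. Let $p$ be the probability that the vertices of $G$ do not all fall in the same mixture component. On that event, some edge costs at least $(L-D)^2$.

The event that all vertices fall in the first component has probability at least $\frac12-p$. The restriction of the coupling to this event can be completed to a coupling of the measures $\frac12\mu_i$ by adding mass at most $p$, at cost at most $p|G|D^2$. The same is true for the second component. So the given coupling costs at least
$$\tfrac12F(G)+\tfrac12F'(G)+p\big((L-D)^2-2|G|D^2\big).$$
For large $L$, the last term is nonnegative for every $G$.

(ii) For real numbers $x_i$, translate one bump by $x_ie_1$. By Jensen's inequality, the translation coupling is optimal for all pairs at once. The general case follows from (i) by summing over coordinates.

(iii) Wrap the real line by arc length around a planar circle of circumference $ku$. Let $\mu_i$ be uniform on the $k$ image points of $f_i+u\mathbb Z$. Any choice of one point for each $i$ becomes a coupling after rotation by a common uniformly random multiple of $2\pi/k$. So the profile $F_k(G)$ is the least cost of such a choice.

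Chords are shorter than arcs, so $F_k(G)$ is at most the value of the circle profile. Since $G$ is connected, a minimizing choice then lies in an arc whose length is bounded independently of $k$. On such arcs the ratio of chord to arc tends uniformly to $1$ as $k\to\infty$. Hence $F_k$ converges to the circle profile. ∎

*Proof of Lemma 5.2.* We first shorten a single distance and leave all others unchanged. Fix $p\ne q$, and for small $\delta>0$ put
$$x_i=\tfrac12\big(1-\langle y_p,y_i\rangle-\delta,\ \ 1-\langle y_q,y_i\rangle\big)\in\mathbb R^2 .$$
At $\delta=0$, the points $x_p$ and $x_q$ lie on the two positive half-axes, and all other $x_i$ lie in the open positive quadrant. So for small $\delta>0$ we have $\langle x_p,x_q\rangle<0$, while all other inner products are positive.

Let $\nu_i$ be the law of $Sx_i+U$. Here $S$ is a fair sign, and $U$ is independent of $S$, with a smooth density supported in the ball of radius $\delta'$. We claim that for small $\delta'$,
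$$W_2(\nu_i,\nu_j)^2=\|x_i\|^2+\|x_j\|^2-2|\langle x_i,x_j\rangle| .\tag{B.1}$$
Replacing $x_j$ by $-x_j$ does not change $\nu_j$, so we may assume $\langle x_i,x_j\rangle>0$. Any coupling lifts to a coupling of $(S,U)$ with a copy $(S',U')$. Let $\pi=\mathbb P(S\ne S')$. Using $\mathbb E[SU]=\mathbb E[S'U']=0$, we find
$$\mathbb E\langle Sx_i+U,S'x_j+U'\rangle\le(1-2\pi)\langle x_i,x_j\rangle+2\pi\delta'(\|x_i\|+\|x_j\|)+\mathbb E\|U\|^2 .$$
For small $\delta'$, the right side is largest at $\pi=0$. That value is attained by $(S',U')=(S,U)$, which proves (B.1).

The affine map $y_i\mapsto x_i$ is a contraction, so the numbers $\Delta_{ij}-\|x_i-x_j\|^2$ are squared Euclidean distances. Add their Euclidean profile to the profile of $(\nu_i)$. This gives $F^{pq}\in\mathcal C_2$ with pair values $\Delta_{ij}$, except that the value at $pq$ is smaller by $\kappa_{pq}=4|\langle x_p,x_q\rangle|>0$.

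Now take $F'\in\mathcal C_n$ close to $F$. Put $\varepsilon_{pq}=F(pq)-F'(pq)$ and $t=\max_{p\ne q}|\varepsilon_{pq}|/\Delta_{pq}$, and consider
$$F'+(1+t)F_Y+\sum_{p<q}\frac{t\Delta_{pq}-\varepsilon_{pq}}{\kappa_{pq}}\,\big(F^{pq}-F_Y\big).$$
Its pair values are exactly $F(pq)+\Delta_{pq}$. The coefficients in the sum are nonnegative and tend to zero as $F'\to F$. So for $F'$ close enough to $F$, this is a nonnegative combination of $F'$, $F_Y$ and the $F^{pq}$, and it lies in $\mathcal C_n$. It converges to $F+F_Y$ as $F'\to F$. ∎
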